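# Satisficing with Many Actions: Search Rules and Short-Run Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Kumar and Siegel (2009) showed that a satisficer with two actions and a fixed aspiration level behaves sensibly at every date, and asked whether this is so with more actions. We answer their question. Suppose the agent starts from the uniform distribution and searches blindly. Then, with three or more ranked, imperfect actions and any positive search probability, (1) better actions are more likely at every date after the start, (2) each action's probability decreases in its own failure rate, and (3) choice improves stochastically from each even date to the next. No other stationary, connected search rule guarantees either (1) or (3). Property (2) holds for every symmetric rule, but can fail under cyclic search with many actions. From arbitrary starts it holds weakly for every reversible rule, provided that no action is abandoned with probability above 2/3. This constant is sharp.

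**KEYWORDS:** satisficing, search, bandit problems, comparative statics, reversible Markov chains

## I. Introduction

A satisficer keeps an action that meets her aspirations and may look for another when it does not (Simon 1955). If every action sometimes disappoints, she never settles on the best one. The case for the heuristic must then rest on weaker virtues, and since real decision makers have short horizons, it matters whether these virtues appear before the steady state does.

Bendor, Kumar and Siegel (2009), hereafter BKS, identified three such virtues. Their Proposition 2 considers two actions that are initially equally likely. It shows that the better action is more likely at every later date, that raising an action's failure rate makes it less likely at every date, and that the better action's probability rises over time, monotonically or with oscillations. BKS left open whether these properties survive with more actions. Their Proposition 4 recovers the first one for blind search and a sufficiently inertial agent, and an example shows that it can fail for random-walk search. With more than two actions they obtain the second property only in the limit, and they have no result on the third.

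This paper proves all three properties for blind search, with no inertia condition. It also shows that the first and the third each characterize blind search. The second property is the hardest to prove and holds far more widely: from a uniform start it is true of every symmetric search rule. It can nevertheless fail for a rule that is unbiased in the sense of BKS, however inertial the agent is.

BKS's paper is the closest earlier work, and we know of no intervening answer to their question. The two-action rule goes back to Robbins (1952). Recent work on satisficing regret (e.g., Zhang, Zhu and Xie 2026) asks how well a designed algorithm can meet a target, which is a different problem.

Our Markov chain is a discrete-time version of Bouchaud's (1992) trap model. Bovier and Faggionato (2005) describe that model's eigenvalues and eigenvectors on the complete graph, and we use their diagonalization in proving Proposition 1(iii). Monotonicity of a stationary distribution in the transition probabilities is well understood (see Whitmeyer 2019), but finite-time monotonicity is more delicate. Lyons and White (2023) give positive results and counterexamples for changes in the edge rates of continuous-time walks. Holmes and Peres (2026) show that expected multiple-cover times are monotone in a common holding probability, though not in state-specific ones. We vary the holding probability of a single state and study its occupation probability at a fixed date. The main difficulty comes from negative eigenvalues, which have no counterpart in continuous time.

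Section II sets out the model. Section III treats blind search: Proposition 1 establishes the three properties and Proposition 2 gives the converse. Section IV treats other rules. There Proposition 3 gives the general comparative statics, Proposition 4 gives the counterexample, and Proposition 5 identifies the rules that always do at least as well as chance. Section V concludes. Proofs are in the appendix.

## II. General Assumptions

An agent chooses one of $m\ge 2$ actions at dates $t=0,1,2,\ldots$. Each action's payoffs are drawn independently from a fixed distribution. Action $i$ has **failure rate** $f_i$, the probability that its payoff falls below the agent's fixed aspiration level. We maintain three assumptions throughout.

- **(A1)** *Satisficing.* After a success the agent repeats her action. After a failure she searches with probability $\theta\in(0,1]$ and otherwise repeats it.
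- **(A2)** *Stationary, Connected Search.* Search from $i$ leads to $j$ with probability $q_{i,j}$, where $q_{i,i}=0$. The stochastic matrix $Q=(q_{i,j})$ is irreducible.
- **(A3)** *Ranked, Imperfect Actions.* The failure rates are distinct and lie in $(0,1)$.

We call $(f_1,\ldots,f_m)$ a **problem**, and say that an action is better if its failure rate is lower. (A3) holds when payoffs are unbounded in both directions and strictly ordered by first-order stochastic dominance. Every problem arises in this way, from normal distributions with a common variance.

Let $x_i=\theta f_i$ be the probability of abandoning action $i$, and let $X$ be the diagonal matrix with entries $x_i$. The agent's actions form a Markov chain with transition matrix

$$P=I-X+XQ. \tag{1}$$

Write $p_{i,t}$ for the ex ante probability of action $i$ at date $t$, so that the row vector $p_t$ equals $p_0P^t$. The start is **neutral** if $p_{i,0}=1/m$ for all $i$. Let $M_{k,t}$ be the probability of using one of the $k$ best actions at date $t$.

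The chain is irreducible and has a positive diagonal. Hence $p_t$ and $M_{k,t}$ have limits, denoted $\tilde p$ and $\tilde M_k$. Also, $p_{i,t}$ is a polynomial in the failure rates. A strict inequality at fixed dates therefore survives small perturbations, which lets us compute examples at tied or extreme failure rates.

**Definition 1:** Search is

- **blind** if $q_{i,j}=1/(m-1)$ for all $j\ne i$;
- **symmetric** if $q_{i,j}=q_{j,i}$ for all $i,j$;
- **balanced** if every column of $Q$ sums to one;
- **reversible** if there is a strictly positive probability vector $\sigma$ with $\sigma_iq_{i,j}=\sigma_jq_{j,i}$ for all $i,j$.

Blind search is symmetric. Symmetric search is balanced, and it is reversible with $\sigma$ uniform. BKS call search *unbiased* if $q_{i,j}$ depends only on $j-i$ modulo $m$. Such rules are balanced but need not be symmetric. For balanced search, (1) shows that $\tilde p_i$ is proportional to $1/f_i$.

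## III. Blind Search

BKS's Proposition 4 assumes that $\theta f_i<(m-1)/m$ for all $i$. Equivalently, it assumes that the numbers

$$\lambda_i=1-\frac{m}{m-1}\,\theta f_i$$

are all positive. Each step of the process then preserves the correct ordering of the choice probabilities. Without this assumption a single step can reverse a correct ordering. It turns out that two consecutive steps cannot.

To describe the time path, label the actions so that $f_1<\cdots<f_m$ and consider the equation

$$\sum_{j=1}^m\frac{1}{\lambda_j-\delta}=0. \tag{2}$$

Its left side increases from $-\infty$ to $+\infty$ on each interval $(\lambda_{h+1},\lambda_h)$, so each interval contains one root $\delta_h$. Thus $1>\delta_1>\cdots>\delta_{m-1}>-1$. When $m=2$ the only root is $1-\theta f_1-\theta f_2$, which is BKS's parameter $\delta$.

**Proposition 1:** Let $m\ge3$ and $f_1<\cdots<f_m$. If search is blind and the start is neutral, then the following hold for every $\theta\in(0,1]$.

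- **(i)** $p_{1,t}>p_{2,t}>\cdots>p_{m,t}$ for all $t>0$.
- **(ii)** $\partial p_{i,t}/\partial f_i<0$ for all $i$ and all $t>0$.
- **(iii)** For each $k=1,\ldots,m-1$ there are strictly positive constants $\beta_{k,h}$ such that, for all $t\geq 0$,
$$M_{k,t}=\tilde M_k-\sum_{h=1}^{m-1}\beta_{k,h}\,\delta_h^{\,t}. \tag{3}$$
Consequently:
  - **(a)** $M_{k,2t+1}>M_{k,2t}$ and $M_{k,2t+2}>M_{k,2t}$ for all $t\ge0$.
  - **(b)** If $\delta_{m-1}\ge0$ then $M_{k,t}$ is strictly increasing in $t$. If $\delta_1\le0$ then $M_{k,2t+2}<M_{k,2t+1}$ for all $t\ge0$.
  - **(c)** If $\delta_1+\delta_{m-1}>0$ then $M_{k,t}$ is strictly increasing from some date on. If $\delta_1+\delta_{m-1}<0$ then $M_{k,2t+2}<M_{k,2t+1}$ for all large $t$.

Part (iii) covers every $k$, so it describes stochastic improvement of the whole distribution of choices. If mean payoffs satisfy $\mu_1>\cdots>\mu_m$, the expected payoff at date $t$ is $\mu_m+\sum_{k<m}(\mu_k-\mu_{k+1})M_{k,t}$, and it inherits (a)-(c). BKS's inertia condition implies $\delta_{m-1}>0$, so under that condition improvement is monotone.

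With two actions, a path that oscillates does so forever. With three, oscillation can be temporary. Take $\theta=1$ and failure rates $(0.45,\,0.5,\,0.95)$. The best action's probability is $1/3$, $0.425$ and $0.416875$ at dates 0, 1 and 2. Yet $\delta_1+\delta_2=0.1>0$, so it eventually rises in every period.

A by-product of the two-action result is lost: degrading one action need not raise the probability of each other action. Take $m=3$, $\theta=1$, $f_1=0$ and $f_2=1/2$. If $f_3=1/2$ then $p_{2,t}=(3/4)^t/3$. If $f_3=1$, the restriction of $P$ to actions 2 and 3 has spectral radius $(1+\sqrt3)/4<3/4$, so $p_{2,t}$ is smaller at late dates. The worse third action sends the agent to the first one sooner.

Blind search is a strong assumption, but parts (i) and (iii) require it.

**Proposition 2:** Fix $m\ge3$, $\theta$ and $Q$, and let the start be neutral. The following are equivalent.

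- **(a)** Search is blind.
- **(b)** In every problem, $f_k<f_l$ implies $p_{k,1}>p_{l,1}$.
- **(c)** In every problem, the best action's probability is nondecreasing along the dates $2,4,6,\ldots$.

BKS's random-walk example is therefore typical. Any departure from blind search, at any level of inertia, misorders the actions in some problem.

## IV. Other Search Rules

Comparative statics are more robust. To see what is involved, fix an action $i$, and let $r_n=(P^n)_{i,i}$ be the probability that an agent now using $i$ is using it $n$ periods later. The appendix shows that

$$-f_i\,\frac{\partial p_{i,t}}{\partial f_i}=\sum_{s=0}^{t-1}p_{i,s}\,(r_{t-1-s}-r_{t-s}). \tag{4}$$

If search is reversible and every $x_j\le1/2$, then the eigenvalues of $P$ are nonnegative, $r_n$ is nonincreasing, and every term has the desired sign. For a more restless agent the terms can alternate in sign. An extra departure from $i$ may be just what brings her back to $i$ at date $t$. The next result gives two conditions under which this effect never dominates.

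**Proposition 3:** Suppose search is reversible with respect to $\sigma$.

- **(i)** If $p_0=\sigma$, then $\partial p_{i,t}/\partial f_i<0$ for all $i$ and all $t>0$, in every problem and for every $\theta\in(0,1]$. In particular, this holds whenever search is symmetric and the start is neutral.
- **(ii)** If $\theta f_j\le2/3$ for all $j$, then $\partial p_{i,t}/\partial f_i\le0$ for all $i$ and $t$ and every fixed start $p_0$. This statement becomes false if $2/3$ is replaced by a larger constant.

Part (i) covers the symmetric random walk on a circle and the simple random walk on any connected regular graph. Its proof has two steps. First, $\sigma$ can always be written as an equal mixture of some distribution and that same distribution advanced by one period. Second, for any such mixture the negative terms in (4) are outweighed, by two inequalities that hold for the return probabilities of every reversible chain.

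The result also applies to some games. Suppose that several satisficers share $\theta$, search symmetrically, and have a common failure rate at each action profile. In each period one of them is drawn, independently and uniformly, to adjust. The profile then follows a chain of the form (1) with $Q$ symmetric. From a uniform start, each profile's probability therefore decreases in its common failure rate at every date $t>0$.

One might hope to replace symmetry by unbiasedness, which suffices in the limit (BKS, Proposition 3). This is not possible. Call search **cyclic** if $q_{i,i+1}=1$ for all $i$, with indices taken modulo $m$. Cyclic search is unbiased.

**Proposition 4:** Fix any $\theta\in(0,1]$, and suppose that search is cyclic and the start is neutral. For every sufficiently large $m$ there are a problem and a date $t$ such that $\partial p_{1,t}/\partial f_1>0$.

In the example, a long stretch of poor actions quickly delivers most of the probability to action 1, the first in a stretch of good actions. By the chosen date the agent has almost certainly left action 1, and she can return only by completing a lap. Raising $f_1$ starts the lap sooner, and this outweighs the shorter stay on her return.

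Even cyclic search retains one virtue, a date-by-date version of what the learning-automata literature calls expediency (Narendra and Thathachar 1989).

**Proposition 5:** Fix $\theta$ and $Q$, and let the start be neutral. Then $M_{k,t}\ge k/m$ for all $k$, all $t$ and all problems if and only if search is balanced.

Thus, from a neutral start, every unbiased rule does at least as well as uniform random choice at every date, in the sense of stochastic dominance over the actions' ranks.

## V. Conclusion

All balanced search rules produce the same long-run choice probabilities, but their dynamics from a neutral start differ. Balance guarantees that the agent never does worse than chance. Symmetry also guarantees that she uses an action less when it deteriorates. Blind search, and only blind search, guarantees that her choice probabilities are correctly ordered and improve along even dates. None of these guarantees requires inertia. Short-run choice frequencies can therefore discriminate among search rules that steady-state frequencies cannot.

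We have not determined the exact class of search rules with the comparative statics property from a neutral start. Propositions 3 and 4 show that it contains every symmetric rule and omits some unbiased ones.

## Appendix

**Notation.** The row vector $e_j$ is the $j$th unit vector. Empty sums are zero, and $0^0=1$.

### Proof of Proposition 1

Under blind search, every row vector $v$ satisfies

$$(vP)_i=\lambda_iv_i+\frac1{m-1}\sum_jx_jv_j. \tag{5}$$

**(i)** Fix $k<l$, so that $\lambda_k>\lambda_l$. Put $D_t=p_{k,t}-p_{l,t}$ and $U_t=\sum_jx_jp_{j,t}$. By (5),

$$D_{t+1}=\lambda_kD_t+(\lambda_k-\lambda_l)p_{l,t}.$$

Since $D_0=0$, we have $D_1>0$. Iterating once and applying (5) to $p_{l,t+1}$ gives

$$D_{t+2}=\lambda_k^2D_t+(\lambda_k-\lambda_l)\Big[(\lambda_k+\lambda_l)p_{l,t}+\frac{U_t}{m-1}\Big].$$

If $D_t\ge0$ then $U_t\ge(x_k+x_l)p_{l,t}$, so the bracket is at least

$$\Big(\lambda_k+\lambda_l+\frac{x_k+x_l}{m-1}\Big)p_{l,t}=(2-x_k-x_l)\,p_{l,t}.$$

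This is positive, because $p_{l,t}\ge(1-x_l)^t/m$. Hence $D_t\ge0$ implies $D_{t+2}>0$. Induction from dates 0 and 1 proves the claim.

**(ii)** This is a special case of Proposition 3(i), which is proved independently below.

**(iii)** Following the diagonalization in Bovier and Faggionato (2005), put $v^h_i=1/(\lambda_i-\delta_h)$. By (2), $\sum_iv_i^h=0$. Therefore

$$\sum_jx_jv_j^h=\frac{m-1}{m}\sum_j\frac{(1-\delta_h)-(\lambda_j-\delta_h)}{\lambda_j-\delta_h}=-(m-1). \tag{6}$$

By (5), $(v^hP)_i=\lambda_iv_i^h-1=\delta_hv_i^h$. So $\tilde p,v^1,\ldots,v^{m-1}$ are left eigenvectors with distinct eigenvalues. Because $PX$ is symmetric, they form an orthogonal basis for the inner product $\langle u,v\rangle=\sum_ix_iu_iv_i$.

Expand $p_0$ in this basis. The coefficient of $\tilde p$ is one, since each $v^h$ sums to zero. By (6), $\langle p_0,v^h\rangle=-(m-1)/m$. Hence

$$p_t=\tilde p-\sum_h\frac{m-1}{m\langle v^h,v^h\rangle}\,\delta_h^{\,t}\,v^h.$$

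The entries of $v^h$ are positive for $i\le h$, negative for $i>h$, and sum to zero. Thus $\sum_{i\le k}v_i^h>0$ for $1\le k<m$. Summing over $i\le k$ gives (3), with every $\beta_{k,h}>0$.

It follows that

$$M_{k,t+1}-M_{k,t}=\sum_h\beta_{k,h}(1-\delta_h)\delta_h^{\,t},\qquad M_{k,t+2}-M_{k,t}=\sum_h\beta_{k,h}(1-\delta_h^2)\delta_h^{\,t}.$$

Since $m\ge3$, at least one $\delta_h$ is nonzero. Parts (a) and (b) follow from the signs of the terms.

For (c), if $\delta_1+\delta_{m-1}>0$ then $\delta_1$ is positive and is the unique root of largest modulus. If $\delta_1+\delta_{m-1}<0$ then $\delta_{m-1}$ is negative and is the unique root of largest modulus. In each case that root determines the sign of the first sum for large $t$. QED.

### Proof of Proposition 2

By Proposition 1, (a) implies (b) and (c).

*(b) implies (a).* From (1),

$$m\,p_{i,1}=1-x_i+\sum_jx_jq_{j,i}.$$

By (b) and continuity, $p_{k,1}=p_{l,1}$ whenever $x_k=x_l$. Varying $x_j$ for $j\notin\{k,l\}$ shows that $q_{j,k}=q_{j,l}$. So the off-diagonal entries in each row of $Q$ are equal, and search is blind.

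*(c) implies (a).* Suppose first that search is not balanced. Then some column $k$ of $Q$ has sum $\kappa<1$. Set every $x_i$ equal to $\eta$. For fixed $t$, as $\eta\to0$,

$$m\,p_{k,t}=1+t\eta(\kappa-1)+O(\eta^2). \tag{7}$$

Thus $p_{k,4}<p_{k,2}$ for small $\eta>0$. Perturb the failure rates slightly so that they are distinct and $k$ is best. The inequality persists, contradicting (c).

Suppose next that search is balanced but not blind. Then $q_{j,k}>1/(m-1)$ for some $j\ne k$. Set $x_j=\theta/2$, and $x_i=\eta$ for $i\ne j$. When $\eta=0$,

$$p_{k,t}=\frac{1+q_{j,k}\big(1-(1-\theta/2)^t\big)}{m}\ \longrightarrow\ \frac{1+q_{j,k}}m>\frac1{m-1}.$$

Fix an even $t\ge2$ at which $p_{k,t}>1/(m-1)$. This inequality also holds for small $\eta>0$. For such $\eta$, balance gives

$$\tilde p_k=\frac{1/\eta}{(m-1)/\eta+2/\theta}<\frac1{m-1}<p_{k,t}.$$

Again perturb the failure rates so that they are distinct and $k$ is best, preserving $\tilde p_k<p_{k,t}$. A nondecreasing sequence cannot exceed its limit, so (c) fails. QED.

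### Proof of Proposition 3

We need two lemmas. Given a stochastic matrix $P$ and a state $i$, define $r_n=(P^n)_{i,i}$ and

$$d_n=r_n-r_{n+1},\qquad c_n=\sum_{s=0}^nr_sd_{n-s},\qquad b_n=\sum_{s=0}^{n-1}(r_s+r_{s+1})\,d_{n-1-s},$$

with $c_{-1}=b_0=0$.

**Lemma 1:** If $P$ is a finite reversible stochastic matrix, then $b_n\ge0$ and $c_n+c_{n-1}\ge0$ for all $n\ge0$. If $P$ is also irreducible, with at least two states and a positive diagonal, then $b_n>0$ for $n\ge1$.

*Proof.* A positive diagonal matrix conjugates $P$ to a symmetric matrix. The spectral theorem therefore gives the standard representation $r_n=E[Y^n]$, where $Y$ is a random variable supported on the eigenvalues of $P$, which lie in $[-1,1]$ (Levin and Peres 2017, ch. 12). In particular, $d_n\ge0$ and $r_n\ge r_{n+2}$ when $n$ is even.

Let $Y'$ be an independent copy of $Y$, and put $H_N(y,y')=\sum_{s=0}^Ny^s(y')^{N-s}$. For even $N$ we have $H_N\ge0$, since for $y\ne y'$ it is a difference quotient of the increasing function $y\mapsto y^{N+1}$.

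Expand the product in $b_n$. The sums $\sum_{s=0}^{n-1}r_{s+1}r_{n-1-s}$ and $\sum_{s=0}^{n-1}r_sr_{n-s}$ are equal and cancel, leaving

$$b_n=\sum_{s=0}^{n-1}r_sr_{n-1-s}-\sum_{s=0}^{n-1}r_{s+1}r_{n-s}. \tag{8}$$

If $n$ is odd, (8) gives

$$b_n=E\big[H_{n-1}(Y,Y')(1-YY')\big]\ge0. \tag{9}$$

If $n$ is even, each product in (8) has exactly one odd index. Each odd $j$ with $1\le j\le n-1$ occurs twice in each sum, so

$$b_n=2\sum_{\substack{1\le j\le n-1\\ j\text{ odd}}}r_j\,(r_{n-1-j}-r_{n+1-j})\ge0. \tag{10}$$

Here $r_j\ge0$ because it is a probability, and the difference is nonnegative because $n-1-j$ is even.

Now consider $c_n+c_{n-1}$. Collecting terms by their $d$-factor gives $c_n+c_{n-1}=d_n+b_n$, which is nonnegative for even $n$. For odd $n$, collect them by their $r$-factor:

$$c_n+c_{n-1}=r_nd_0+\sum_{s=0}^{n-1}r_s(r_{n-1-s}-r_{n+1-s})=r_nd_0+E\big[H_{n-1}(Y,Y')(1-Y^2)\big]\ge0.$$

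It remains to prove strictness under the additional hypotheses. These imply that $r_n$ has a positive limit and that $r_1<1$. Hence the event $\{Y=1,\ Y'<1\}$ has positive probability. On this event the integrand in (9) equals $1-(Y')^n>0$, which settles odd $n$. For even $n\ge2$, the term $j=n-1$ in (10) contributes $2r_{n-1}(1-r_2)$. This is positive, because the chain can remain at $i$ for $n-1$ steps, and it can also leave $i$ and then stay put. QED.

**Lemma 2:** Let $P$ be given by (1), and let $\sigma$ be a strictly positive vector with $\sigma Q=\sigma$. Then $\sigma=\nu(I+P)$ for some strictly positive vector $\nu$.

*Proof.* On the box $\{u:0\le u\le\sigma\}$ define

$$\Phi(u)_j=\frac{x_j}{2-x_j}\,\big(\sigma_j-(uQ)_j\big).$$

Since $0\le uQ\le\sigma Q=\sigma$ and $0<x_j/(2-x_j)<1$, the map $\Phi$ sends the box into itself. By Brouwer's theorem it has a fixed point $u$. For every $j$ we have $u_j\le\sigma_jx_j/(2-x_j)<\sigma_j$. No column of $Q$ is zero, so $(uQ)_j<\sigma_j$, and hence $u_j>0$.

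Put $\nu_j=u_j/x_j$. The fixed-point equation becomes $\nu(2I-X+XQ)=\sigma$, as required. QED.

We turn to the proposition. The matrix $P$ is reversible with respect to the weights $\sigma_j/x_j$, so all of Lemma 1 applies. Only row $i$ of $P$ depends on $f_i$, and that row of $P-I$ is proportional to $f_i$. Hence $f_i\,\partial P/\partial f_i=e_i^{\top}e_i(P-I)$. Differentiating $p_0P^te_i^\top$ by the product rule yields (4), which we write as

$$-f_i\frac{\partial p_{i,t}}{\partial f_i}=S_t(p_0),\qquad\text{where}\quad S_t(v)=\sum_{s=0}^{t-1}(vP^s)_i\,d_{t-1-s}.$$

The functional $S_t$ is linear. Let $g_{j,k}$ be the probability that the chain started at $j$ first occupies $i$ at date $k$, with $g_{i,0}=1$. By the Markov property, $(P^s)_{j,i}=\sum_{k=0}^sg_{j,k}r_{s-k}$. Therefore

$$S_t(e_j)=\sum_{k=0}^{t-1}g_{j,k}\,c_{t-1-k}. \tag{11}$$

**(i)** If $j\ne i$ then $(e_j)_i=0$, so shifting the index of summation gives $S_t(e_jP)=S_{t+1}(e_j)$. By (11) and Lemma 1,

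$$S_t\big(e_j(I+P)\big)=\sum_{k=0}^tg_{j,k}\,(c_{t-k}+c_{t-1-k})\ge0.$$

For $j=i$, the definitions give $S_t(e_i(I+P))=b_t$. Reversibility implies $\sigma Q=\sigma$, so we may take $\nu$ from Lemma 2. Then, for $t\ge1$,

$$S_t(\sigma)=\sum_j\nu_j\,S_t\big(e_j(I+P)\big)\ge\nu_ib_t>0.$$

The dependence of $\nu$ on the failure rates is immaterial, because we decompose $\sigma$ only after differentiating.

**(ii)** By (11), it suffices to show that every $c_n$ is nonnegative. Since all $x_j\le2/3$, the matrix $\hat P=I+\tfrac32(P-I)$ is stochastic and reversible. Use hats for the quantities associated with it. Because $P=\tfrac13I+\tfrac23\hat P$, we may take $Y=\tfrac13+\tfrac23\hat Y$.

As a formal power series,

$$C(z)=\sum_{n\ge0}c_nz^n=E\left[\frac{1-Y'}{(1-Yz)(1-Y'z)}\right],$$

and likewise for $\hat C$. Put $w=2z/(3-z)$. Then

$$1-Yz=\Big(1-\frac z3\Big)(1-\hat Yw),\qquad 1-Y=\frac23(1-\hat Y),\qquad 1+w=\frac{1+z/3}{1-z/3}.$$

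Hence

$$C(z)=\frac{2/3}{(1-z/3)^2}\,\hat C(w)=\frac{2/3}{1-z^2/9}\,(1+w)\,\hat C(w)=\frac{2/3}{1-z^2/9}\sum_{n\ge0}(\hat c_n+\hat c_{n-1})\,w^n.$$

By Lemma 1, each $\hat c_n+\hat c_{n-1}$ is nonnegative. The series $w$ and $(1-z^2/9)^{-1}$ have nonnegative coefficients in $z$, and $w$ has no constant term. Thus every $c_n\ge0$.

For sharpness, let $m=2$, $\theta=1$ and $p_0=e_1$. Then $p_{1,2}=(1-f_1)^2+f_1f_2$, so $\partial p_{1,2}/\partial f_1=2f_1+f_2-2$. This is positive whenever both failure rates exceed $2/3$. QED.

### Proof of Proposition 4

*Step 1: a continuous-time chain.* Consider a chain that starts at state 1 and moves around the cycle $1\to2\to\cdots\to K\to1$. It leaves state 1 at rate $a$ and every other state at rate 1. Let $\rho(a)$ be the probability that it is at state 1 at time $\tau=2K/5$.

Such a path makes exactly $Kn$ jumps for some $n\ge0$. The density of its jump times is $a^ne^{-\tau-(a-1)T}$, where $T$ is the time spent at state 1. Therefore

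$$\rho(a)=e^{-\tau}\sum_{n\ge0}\frac{\tau^{Kn}}{(Kn)!}\,a^n\,E\big[e^{-(a-1)T_n}\big].$$

Here $T_n$ is the sum of $n+1$ specified spacings among the $Kn+1$ created by $Kn$ independent uniform points in $[0,\tau]$. Thus $E[T_n]=\tau(n+1)/(Kn+1)$. Since $0\le T_n\le\tau$, we may differentiate term by term:

$$e^\tau\rho'(1)=\sum_{n\ge0}\frac{\tau^{Kn}}{(Kn)!}\left(n-\frac{\tau(n+1)}{Kn+1}\right).$$

The term $n=0$ equals $-\tau$. For $n\ge1$ the expression in parentheses is at least $n-4/5\ge1/5$. So

$$e^\tau\rho'(1)\ge\frac{\tau^K}{5\,K!}-\tau.$$

By Stirling's formula, $\tau^K/K!\sim(2e/5)^K/\sqrt{2\pi K}$, and $2e/5>1$. We can therefore fix $K$ with $\rho'(1)>0$, and then fix $a^*>1$ with $\Delta=\rho(a^*)-\rho(1)>0$.

*Step 2: the satisficer.* Fix $m>K$. For $a\in\{1,a^*\}$ and small $\eta>0$, set

$$x_1=a\eta,\qquad x_2=\cdots=x_K=\eta,\qquad x_{K+1}=\cdots=x_m=\theta/2,\qquad t=\lfloor\tau/\eta\rfloor.$$

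The lengths of successive stays are independent geometric variables. Multiply them by $\eta$ and let $\eta\to0$. At actions $1,\ldots,K$ they converge in law to the exponential holding times of Step 1. At the other actions they converge to zero.

Suppose the agent starts at one of the actions $K+1,\ldots,m,1$. Let $A_n^\eta$ and $B_n^\eta$ be $\eta$ times the dates of her $n$th arrivals at actions 1 and 2, counting a start at action 1 as an arrival. Her probability of using action 1 at date $t$ is

$$\sum_{n\ge1}\big[\Pr(A_n^\eta\le\tau)-\Pr(B_n^\eta\le\tau)\big].$$

The variables $A_n^\eta$ and $B_n^\eta$ converge in law to the corresponding times $A_n$ and $B_n$ of the continuous chain, which have no atom at $\tau$. The terms with $n\ge N$ sum to at most $\Pr(A_N^\eta\le\tau)$. This bound converges to $\Pr(A_N\le\tau)$, which tends to zero as $N\to\infty$. Hence the whole sum converges to $\rho(a)$.

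The remaining starting actions have total probability $(K-1)/m$. So

$$\liminf_{\eta\to0}\Big(p_{1,t}\big|_{a=a^*}-p_{1,t}\big|_{a=1}\Big)\ge\frac{(m-K+1)\Delta-(K-1)}{m},$$

which is positive for all large $m$. For such $m$ and small $\eta$, the mean value theorem gives a value of $f_1$ at which $\partial p_{1,t}/\partial f_1>0$. A small perturbation makes the failure rates distinct and preserves this inequality. QED.

### Proof of Proposition 5

*Necessity.* If search is not balanced, (7) gives an action $k$ with $p_{k,1}<1/m$. Perturb the failure rates so that they are distinct and $k$ is best. Then $M_{1,1}<1/m$.

*Sufficiency.* Label the actions so that $x_1<\cdots<x_m$, and fix $k$. By balance, the vector $(1/x_1,\ldots,1/x_m)$ is invariant under $P$. So the vectors defined by

$$y_{j,t}=p_{j,t}-\frac{x_k}{m\,x_j}$$

satisfy $y_{t+1}=y_tP$. Because $P$ is stochastic, the sum of the positive parts, $\sum_jy_{j,t}^+$, is nonincreasing in $t$. At date 0 we have $y_{j,0}>0$ exactly when $j>k$. Hence

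$$\sum_{j>k}y_{j,t}\le\sum_jy_{j,t}^+\le\sum_jy_{j,0}^+=\sum_{j>k}y_{j,0}.$$

Cancelling the terms $x_k/(mx_j)$ gives $1-M_{k,t}\le(m-k)/m$. QED.
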